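\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\Frob}{F_{\mathrm{rob}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{Nonsmooth blind deconvolution without initialization:\\ a landscape with a single spurious critical point}
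\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized subgradient methods solve the $\ell_1$ formulation of blind deconvolution in practice. Existing landscape theory only gives the approximate location of its spurious critical points, and only when both measurement matrices are Gaussian. We show that weight decay eliminates every spurious critical point except the origin, which is a saddle, while recovery remains exact. The result concerns the sample objective on the whole space, and it needs a number of measurements proportional to the number of unknowns. Only one of the two matrices has to be random. In particular, after an explicit reweighting of the data, the result covers the convolution of a randomly coded message with an arbitrary short filter, with no logarithmic factors and no incoherence assumption. A companion theorem allows any fraction below one half of randomly located gross outliers. We deduce that, for exact data, a subgradient method converges linearly to a solution from almost every point of any prescribed ball. For Gaussian matrices and $m$ measurements, it reaches accuracy $\varepsilon$ from a random start in $O(\log^2 m+\log(1/\varepsilon))$ iterations.
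\end{abstract}

\section{Introduction}

Most guarantees for nonconvex matrix recovery have two stages: a spectral method produces a rough estimate, and a local method refines it. The first stage is often unnecessary in practice. For smooth losses there is a standard explanation, namely that all critical points other than the solutions are strict saddles. For nonsmooth losses this explanation can fail. The kinks of a sample objective can create local minimizers near the saddles of its expectation, however large the sample is \cite{WDJ}.

We study this issue for \emph{blind deconvolution}. Let $\FF$ be $\RR$ or $\CC$. The task is to recover $(\bar w,\bar x)\in\FF^{d_1}\times\FF^{d_2}$ from
\begin{equation}\label{eq:model}
y_i=(A\bar w)_i\,(B\bar x)_i+\omega_i,\qquad i=1,\dots,m,
\end{equation}
where the matrices $A$ and $B$ are known and $\omega$ is either zero or a vector of outliers. Recovery means finding a point of
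\[
\cS=\{(a\bar w,\bar x/a)\mid a\in\FF\setminus\{0\}\}.
\]
Two designs have received most of the attention.
\begin{enumerate}
\item[]\textbf{Gaussian design.} Both matrices are Gaussian. This is the problem of learning a bilinear neuron, and it is the setting of \cite{Diaz}.
\item[]\textbf{Fourier design.} The matrix $A$ is Gaussian and $B$ consists of columns of the Fourier matrix. This is the frequency-domain form of a coded message convolved with an unknown filter \cite{ARR}.
\end{enumerate}
Charisopoulos, Davis, D\'iaz and Drusvyatskiy \cite{CDDD} proposed to minimize the \emph{sample objective}
\begin{equation}\label{eq:fS}
f_S(w,x)=\frac1m\sum_{i=1}^m\big|(Aw)_i(Bx)_i-y_i\big|_1 .
\end{equation}
Here $|\cdot|_1$ is the absolute value, which we extend to $\CC$ by $|t|_1=|\re t|+|\im t|$. For the Gaussian design, they proved that a two-stage method succeeds when $m\gtrsim d_1+d_2$. D\'iaz \cite{Diaz} observed that a random start works as well. He proved that the spurious critical points of $f_S$ in a bounded set lie near a subspace of codimension two, and asked whether a well-tuned subgradient method avoids such points.

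\subsection{Main contributions}

We show that a subgradient method does avoid them once it includes weight decay, because the decay removes them. Write $z=(w,x)$ and $d=d_1+d_2$, and consider
\begin{equation}\label{eq:F}
F(z)=f_S(z)\exp\Big(\frac\lambda2\|z\|^2\Big)
\qquad\text{and}\qquad
\Frob(z)=f_S(z)+\frac\lambda2\|z\|^2 .
\end{equation}
The second function uses ordinary weight decay. The first uses weight decay proportional to the current loss, since its critical points are the solutions of $0\in\partial f_S(z)+\lambda f_S(z)z$.

\paragraph{Sample objective.} For exact data, Theorem~\ref{thm:exact} shows that, with high probability,
\[
\dist(0,\partial F(z))\ \gtrsim\ \lambda\,\|z\|\,F(z)\qquad\text{for all } z .
\]
Hence the critical points of $F$ are exactly the solutions and the origin. For the Gaussian design this requires $m\gtrsim d$, which is optimal up to a constant \cite{KK}. For an arbitrary matrix with $B^*B=mI$ it requires $m\gtrsim\mu_1^2d$, where $\mu_1$ compares the quadratic and arithmetic means of the numbers $|(B\bar x)_i|$. For convolutions with $d_2$ consecutive taps, a reweighting computed from the data removes this parameter, so that $O(d)$ samples suffice for \emph{every} filter (Theorem~\ref{thm:conv}).

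\paragraph{Outliers.} Suppose that a random fraction $\pout<1/2$ of the measurements is corrupted by errors of any size. Theorem~\ref{thm:robust} shows that the critical points of $\Frob$ are exactly the origin and the solutions with $\|w\|=\|x\|$. This requires $m\gtrsim d$ for the Gaussian design. For the Fourier design it requires $m\gtrsim\mu_\infty^2d+d_2\log m$, where $\mu_\infty$ is the usual coherence of the filter.

\paragraph{Subgradient method.} Theorem~\ref{thm:algorithm} turns these statements into convergence guarantees. The method uses all the data at every step and injects no noise, and its starting point need not be small. With exact data it converges linearly to a solution, after $O(\log^2m)$ initial steps for the Gaussian design and polynomially many for convolutions.

\subsection{Related work}

The closest works are \cite{Diaz} and its predecessor on phase retrieval \cite{DDP}. Both locate critical points approximately, by comparing the graphs of the sample and population subdifferentials. Wang, D\'iaz and Jiang \cite{WDJ} recently showed that, for phase retrieval, the sample objective has spurious local minimizers with probability bounded away from zero. They asked when benign geometry passes from the population to the sample. Our results give a positive instance. No second-order information has to be transferred, because the only remaining saddle is at the origin. General saddle avoidance theorems for subgradient methods \cite{DDJ} use random perturbations and are asymptotic. The guarantees of \cite{MF} for robust matrix sensing start from a small spectral estimate. See also \cite{CLL} on the convergence of subgradient sequences in robust recovery.

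For the Fourier design, the published guarantees include nuclear norm minimization \cite{ARR}, gradient descent from a spectral estimate \cite{LLSW,MWCC}, and gradient descent from a random point \cite{DS}. All of them lose powers of $\log m$ and depend on $\mu_\infty$. Pinilla and Egiazarian \cite{PE} recently obtained a least-squares formulation without spurious critical points when $m\gtrsim\mu_\infty^2(d_1+d_2\log d_2)$. It is posed on a set of incoherent filters around a spectral estimate. Our formulations are unconstrained. We also avoid restricted isometry arguments, which face known obstructions for this design \cite{KS}.

Several ingredients are borrowed. Weight decay is the factored form of the nuclear norm \cite{RFP}, and its effect on least-squares landscapes is studied in \cite{MZ}. Penalties proportional to the residual appear in the scaled lasso \cite{SZ}. The use of the Moreau envelope as a Lyapunov function is due to \cite{DD}, and our local convergence argument follows \cite{DDMP}.

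\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and assumptions. Sections~\ref{sec:population} and~\ref{sec:sample} treat the population and sample objectives. Section~\ref{sec:algorithm} states the convergence theorem, and Section~\ref{sec:conclusions} lists what remains open. The technical proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We regard $\FF^n$ as a real Euclidean space with $\dotp{a,b}=\re a^*b$. Matrices carry the operator norm, $\odot$ is the entrywise product, and $\ell(v)=\frac1m\sum_i|v_i|_1$ for $v\in\FF^m$. A standard Gaussian variable $Z$ in $\FF$ has $\EE|Z|^2=1$ and is circularly symmetric when $\FF=\CC$.

\paragraph{Variational analysis.} We have $f_S=\max_sq_s$, where
\[
q_s(w,x)=\tfrac1m\dotp{s,\,Aw\odot Bx-y}
\]
and $s\in\FF^m$ ranges over the vectors whose real and imaginary parts have entries in $[-1,1]$. Thus $f_S$, $F$ and $\Frob$ are maxima of finitely many smooth functions. Their Fr\'echet, limiting and Clarke subdifferentials coincide \cite{RW}, and
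\[
\partial f_S(z)=\{\nabla q_s(z)\mid q_s(z)=f_S(z)\},\qquad
\partial F(z)=e^{\lambda\|z\|^2/2}\big(\partial f_S(z)+\lambda f_S(z)z\big).
\]
A point is \emph{critical} if its subdifferential contains zero. Each $q_s$ is a bilinear form plus a constant. Therefore every $g=(g_w,g_x)\in\partial f_S(w,x)$ satisfies, for all $w'$ and $x'$,
\begin{equation}\label{eq:block}
\begin{gathered}
\dotp{g_w,w-w'}\ge f_S(w,x)-f_S(w',x),\qquad
\dotp{g_x,x-x'}\ge f_S(w,x)-f_S(w,x'),\\
\dotp{g_w,w}=\dotp{g_x,x}.
\end{gathered}
\end{equation}

\paragraph{The model.} We normalize $\|\bar w\|=1$ and set
\[
\alpha=A\bar w,\qquad \beta=B\bar x,\qquad \phi(x)=f_S(\bar w,x),\qquad E(h)=\ell(\alpha\odot Bh).
\]
The convex function $\phi$ is the objective of the \emph{non-blind} problem, in which $\bar w$ is known. We also normalize $E(\bar x)=1$. For exact data, this means dividing $y$ by $\ell(y)$. For $\Frob$ the normalization need not be carried out, since rescaling $y$ only rescales the landscape.

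In the general theorems, $\alpha$, $B$, $\bar x$ and $\omega$ are fixed. The only random object is $A(I-\bar w\bar w^*)$, which has the distribution it would have for a standard Gaussian matrix $A$. By conditioning, this allows $B$ and $\omega$ to depend on $\alpha$ in any way.

\begin{assumption}\label{ass:A}
There are $\Gamma,\mu,\kappa\ge1$ such that, with $\cI=\{i\mid |\alpha_i|\le\Gamma,\ \omega_i=0\}$,
\[
\max\{\|\alpha\|,\|B\|\}\le\Gamma\sqrt m,\qquad \ell(\beta)\le\Gamma,\qquad
\frac1m\sum_{i\in\cI}|\alpha_i\beta_i|\ge\frac1\Gamma,\qquad \|\bar x\|\le\mu,
\]
and $\|h\|\le\kappa E(h)$ for all $h\in\FF^{d_2}$.
\end{assumption}

The parameter $\Gamma$ is a constant in all our examples, and $\mu$ governs the sample size. The condition number $\kappa$ has no effect on the sample size. When there are outliers, we also require that the non-blind problem can correct them.

\begin{assumption}\label{ass:B}
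For all $h\in\FF^{d_2}$,
\[
\phi(\bar x+h)-\phi(\bar x)\ge\frac1\Gamma\Big(E(h)+\frac{|\dotp{\bar x,h}|}{\mu\|\bar x\|}\Big).
\]
\end{assumption}

Both assumptions are verified in Section~\ref{sec:designs}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Gamma$ and may change from line to line. To a point $z=(w,x)$ we attach the quantities $p\in\FF$, $u$, $h$, $\theta$ and $P$ defined by
\begin{equation}\label{eq:coords}
w=p\bar w+u,\quad \bar w^*u=0,\qquad h=px-\bar x,\qquad \theta=\frac{\|u\|}{\|w\|},\qquad P=\|w\|\|x\|,
\end{equation}
with $\theta=0$ if $w=0$. Note that $z\in\cS$ if and only if $\theta=0$ and $h=0$.

\section{Population objective}\label{sec:population}

Our \emph{population objective} is $f_P=\EE f_S$, where only $A(I-\bar w\bar w^*)$ is averaged. In contrast with \cite{Diaz}, the matrix $B$ stays fixed. The residual splits as
\begin{equation}\label{eq:split}
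Aw\odot Bx-y=\big(\alpha\odot B(px)-y\big)+Au\odot Bx ,
\end{equation}
a deterministic vector plus a centered Gaussian vector. By Jensen's inequality,
\[
J(w,x):=f_P(w,x)-\phi(px)\ge0 .
\]
So, whatever $B$ is, the component $u$ never lowers the population objective. When the non-blind error is small, the cost of $u$ is linear in its size. This is where nonsmoothness helps.

\begin{proposition}[Population objective]\label{prop:gap}
Suppose that Assumption~\ref{ass:A} holds. For every $K>0$ there is $c_K>0$, depending only on $K$ and $\Gamma$, such that
\[
E(h)\le\min\{K\theta,1/(2\Gamma)\}\quad\Longrightarrow\quad J(w,x)\ge c_K\theta .
\]
\end{proposition}

\begin{proof}
We may assume $\theta>0$. For a real standard Gaussian $Z$, the function $\psi(t)=\EE|t+Z|-t$ is positive, decreasing and convex on $[0,\infty)$. The real part of $(Au)_i(Bx)_i$ has standard deviation $\varsigma_i\ge\|u\||(Bx)_i|/\sqrt2$. For $i\in\cI$, the deterministic term in \eqref{eq:split} equals $\alpha_i(Bh)_i$. Every real and imaginary part contributes a nonnegative amount to $J$. Hence, with $\bar\varsigma=\frac1m\sum_{i\in\cI}\varsigma_i$,
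\[
J\ge\frac1m\sum_{i\in\cI,\ \varsigma_i>0}\varsigma_i\,\psi\Big(\frac{|\alpha_i(Bh)_i|}{\varsigma_i}\Big)\ge\bar\varsigma\,\psi\Big(\frac{E(h)}{\bar\varsigma}\Big).
\]
Moreover,
\[
\Gamma\|w\|\,\frac1m\sum_{i\in\cI}|(Bx)_i|\ge\frac1m\sum_{i\in\cI}|p\alpha_i(Bx)_i|\ge\frac1\Gamma-E(h)\ge\frac1{2\Gamma}.
\]
Thus $\bar\varsigma\ge\theta/(3\Gamma^2)$, and we may take $c_K=\psi(3\Gamma^2K)/(3\Gamma^2)$.
\end{proof}

The next result compares the two objectives. Its error term is proportional to $\|u\|$, so it remains useful at arbitrarily small scales. The proof is in Appendix~\ref{app:concentration}.

\begin{proposition}[Concentration]\label{prop:conc}
Suppose that Assumption~\ref{ass:A} holds, $0<\epsilon\le1/\mu$ and $m\ge Cd/\epsilon^2$. With probability at least $1-3\exp(-c\epsilon^2m)$, we have $\|A\|\le C\sqrt m$ and, for all $(w,x)$,
\begin{align}
|f_S(w,x)-f_P(w,x)|&\le\epsilon\|u\|\|x\|=\epsilon\theta P,\label{eq:conc}\\
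f_S(w,x)&\ge c\,\theta .\label{eq:smallball}
\end{align}
\end{proposition}

\section{Sample objective}\label{sec:sample}

We now state the two landscape theorems.

\begin{theorem}[Exact data]\label{thm:exact}
Suppose that $\omega=0$, that Assumption~\ref{ass:A} holds, and that
\begin{equation}\label{eq:lambda}
C\sqrt{d/m}\le\lambda\le c/\mu .
\end{equation}
With probability at least $1-3\exp(-c\lambda^2m)$,
\[
\dist(0,\partial F(z))\ge c\lambda\|z\|F(z)\qquad\text{for all }z\in\FF^{d_1}\times\FF^{d_2}.
\]
On this event, the set of critical points of $F$ is $\cS\cup\{0\}$, and the origin is not a local minimizer.
\end{theorem}

\begin{theorem}[Outliers]\label{thm:robust}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:B} and condition \eqref{eq:lambda} hold. With probability at least $1-3\exp(-c\lambda^2m)$,
\[
\dist(0,\partial\Frob(z))\ge c\min\{\lambda,1/\kappa\}\,\|z\|\qquad\text{for all }z\notin\cS .
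\]
On this event, the critical points of $\Frob$ are the origin, which is not a local minimizer, and the points of $\cS$ with $\|w\|=\|x\|$, which are the global minimizers.
\end{theorem}

A parameter satisfying \eqref{eq:lambda} exists as soon as $m\ge C\mu^2d$.

\subsection{Approximate critical points}

Let $\delta\le1/16$ be a small constant, to be chosen in terms of $\Gamma$. We work on the event of Proposition~\ref{prop:conc} with $\epsilon=\delta^2\lambda$, and we take the constants in \eqref{eq:lambda} so that the proposition applies and $\lambda\mu\le1/(10\Gamma)$. The constants in the estimates below do not depend on $\delta$. Both proofs rest on testing a small subgradient against three directions.

\begin{lemma}\label{lem:tests}
Let $z\ne0$, $\Lambda>0$, $g\in\partial f_S(z)$ and $v=g+\Lambda z$. If $\|v\|\le\delta\Lambda\|z\|$, then $P>0$ and
\begin{equation}\label{eq:testu}
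J(z)+\tfrac12\Lambda\theta^2P\le(\epsilon+2\delta\Lambda)\,\theta P .
\end{equation}
If also $\theta\le1/2$, then $P\le2\|px\|$ and, for some $r\in[1/2,4]$,
\begin{equation}\label{eq:testx}
f_S(z)-\phi(\bar x)+\Lambda r\big(\|px\|-\|\bar x\|\big)\le C\theta+4\frac{\|v\|}{\|z\|}\|h\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:block}, $\dotp{v,(w,-x)}=\Lambda(\|w\|^2-\|x\|^2)$. Hence $\big|\|w\|^2-\|x\|^2\big|\le\delta\|z\|^2$, which gives $\|z\|\le2\min\{\|w\|,\|x\|\}$. Next, \eqref{eq:block} and \eqref{eq:conc} give
\[
\dotp{v,(u,0)}\ge f_S(w,x)-\phi(px)+\Lambda\|u\|^2\ge J(z)-\epsilon\theta P+\tfrac12\Lambda\theta^2P .
\]
The left side is at most $\delta\Lambda\|z\|\|u\|\le2\delta\Lambda\theta P$. This proves \eqref{eq:testu}.

If $\theta\le1/2$, then $|p|\ge\|w\|/2\ge\|z\|/4$. So $P\le 2\|px\|$, and $r=\|x\|/|p|$ lies in $[1/2,4]$. By \eqref{eq:split} and \eqref{eq:conc},
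\[
f_S(w,\bar x/p)\le\phi(\bar x)+\big(\sqrt2\,\ell(\beta)+\epsilon\mu\big)\frac{\|u\|}{|p|}\le\phi(\bar x)+C\theta .
\]
Also, $\dotp{x,x-\bar x/p}\ge\|x\|^2-\|x\|\|\bar x\|/|p|=r(\|px\|-\|\bar x\|)$. Testing $v$ against $(0,x-\bar x/p)=(0,h/p)$ and using \eqref{eq:block} now gives \eqref{eq:testx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $\dist(0,\partial F(z))<\delta\lambda\|z\|F(z)$. Then $z\neq0$, $f:=f_S(z)>0$, and Lemma~\ref{lem:tests} applies with $\Lambda=\lambda f$. If $\theta>0$, we drop $J$ in \eqref{eq:testu} and use \eqref{eq:smallball} to get
\[
\frac\theta2\le\frac{\delta^2}{f}+2\delta\le\frac{C\delta^2}{\theta}+2\delta .
\]
So $\theta\le C\delta\le1/2$ in all cases. Since $\phi(\bar x)=0$ and $\|h\|\le\|px\|+\mu$, inequality \eqref{eq:testx} gives
\[
f\Big(1+\big(\tfrac12-4\delta\big)\lambda\|px\|-(4+4\delta)\lambda\mu\Big)\le C\theta,
\qquad\text{and so}\qquad f\,(1+\lambda P)\le C\theta .
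\]
Therefore $\theta>0$ and $f\le C\theta$, and \eqref{eq:smallball} gives $\lambda P\le C$. By \eqref{eq:conc},
\[
E(h)=\phi(px)\le f_P(z)\le f+\epsilon\theta P\le C\theta\le C\delta .
\]
For small $\delta$, Proposition~\ref{prop:gap} applies. Together with \eqref{eq:testu} it gives
\[
c\,\theta\le J(z)\le(\delta^2+2\delta f)\,\lambda P\,\theta\le C\delta\theta ,
\]
which is false for small $\delta$. This proves the inequality.

It follows that a nonzero critical point has $f_S(z)=0$. Then $\theta=0$ by \eqref{eq:smallball}, so $E(h)=f_S(z)=0$ and $z\in\cS$. Conversely, the points of $\cS$ minimize $F$, and $\partial F(0)=\{0\}$. Finally, let $\bar z\in\cS$ have components of equal norm, so that $\|\bar z\|^2=2\|\bar x\|\le2\mu$. Then $F(t\bar z)\le(1-t^2)e^{\lambda\mu t^2}<F(0)$ for $0<t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Suppose that $z\notin\cS$ and that $v\in\partial\Frob(z)$ satisfies $\|v\|<\delta\min\{\lambda,1/\kappa\}\|z\|$. Apply Lemma~\ref{lem:tests} with $\Lambda=\lambda$. Inequality \eqref{eq:testu} gives $\theta\le5\delta$. Let $X=\max\{\|px\|-\|\bar x\|,0\}$. By convexity of the norm, $\|px\|-\|\bar x\|\ge-|\dotp{\bar x,h}|/\|\bar x\|$, and so
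\[
\lambda r\big(\|px\|-\|\bar x\|\big)\ge\tfrac12\lambda X-4\lambda\frac{|\dotp{\bar x,h}|}{\|\bar x\|}.
\]
Insert this, the bound $f_S(z)\ge\phi(px)-\epsilon\theta P$, and Assumption~\ref{ass:B} into \eqref{eq:testx}. As $4\lambda\le1/(\Gamma\mu)$, we obtain
\[
\frac{E(h)}\Gamma+\frac{\lambda X}2\le C\theta+\epsilon\theta P+4\delta E(h).
\]
Since $P\le2\mu+2X$, we have $\epsilon\theta P\le2\theta+2\delta^2\lambda X$. For small $\delta$ it follows that $E(h)+\lambda X\le C\theta$, and hence $\lambda P\le C$. We have $\theta>0$, since otherwise $h=0$ and $z\in\cS$. Proposition~\ref{prop:gap} and \eqref{eq:testu} now give $c\theta\le J(z)\le C\delta\theta$, which is false for small $\delta$.

Thus every nonzero critical point lies in $\cS$, and it has $\|w\|=\|x\|$ by the identity in \eqref{eq:block}. All such points have the same value. Since $\phi(px)\ge\phi(\bar x)\ge\phi(0)-1$,
\begin{equation}\label{eq:coercive}
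\Frob(z)-\Frob(0)\ge-1-\epsilon P+\tfrac12\lambda\|z\|^2\ge\tfrac14\lambda\|z\|^2-1 ,
\end{equation}
so a global minimizer exists. It remains to exclude the origin. Assumption~\ref{ass:B} with $h=-\bar x$ gives $\phi(0)-\phi(\bar x)\ge1/\Gamma$. With $\bar z$ as above and $0<t\le1$, convexity of $\phi$ yields
\[
\Frob(t\bar z)\le\phi(t^2\bar x)+\lambda\mu t^2\le\Frob(0)-(1/\Gamma-\lambda\mu)\,t^2<\Frob(0).\qedhere
\]
\end{proof}

\subsection{Gaussian, deterministic and convolutional designs}\label{sec:designs}

Let $A$ be standard Gaussian and let $\bar w,\bar x$ be fixed and nonzero. Mark each index with probability $\pout\in[0,1/2)$, independently of everything else. The vector $\omega$ vanishes on unmarked indices. Its other entries may be arbitrary functions of $\alpha$, $B$, the marks, and independent randomness. Let $b_i$ be the $i$th row of $B$, and set
\[
\mu_1=\frac{\|\bar x\|}{\frac1m\sum_i|\beta_i|},\qquad \mu_\infty=\frac{\max_i|\beta_i|}{\|\bar x\|}.
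\]
If $B^*B=mI$, then $1\le\mu_1\le\mu_\infty$. The next two results are proved in Appendix~\ref{app:designs}.

\begin{proposition}\label{prop:designs}
The following hold after normalization, with constants depending only on $\pout$.
\begin{enumerate}
\item \textbf{Gaussian design.} Let $B$ be standard Gaussian and independent of $A$, and let $m\ge Cd$. With probability at least $1-Ce^{-cm}$, Assumptions~\ref{ass:A} and~\ref{ass:B} hold with $\Gamma,\mu,\kappa\le C$.
\item \textbf{Any fixed design.} Let $B^*B=mI$. With probability at least $1-Ce^{-cm/\mu_1^2}$, Assumption~\ref{ass:A} holds with $\Gamma\le C$, $\mu\le C\mu_1$ and some finite $\kappa$.
\item \textbf{Fixed design with outliers.} Suppose in addition that $m\ge C\max_i\|b_i\|^2\log(2m)$. Outside a further event of probability $2/m$, both assumptions hold with $\Gamma\le C$, $\mu\le C\mu_\infty$ and $\kappa\le C\max_i\|b_i\|$.
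\end{enumerate}
\end{proposition}

For the Fourier design, $\|b_i\|^2=d_2$, which gives the sample sizes announced in the introduction.

We next remove the dependence on the filter. Let $A_0$ be an $n\times d_1$ standard Gaussian matrix, real or complex. We observe the circular convolution of $A_0\bar w$ with a nonzero filter supported on the first $d_2$ coordinates. Set $\zeta=e^{-2\pi\mathrm i/n}$. The unitary Fourier transform of the observation is
\[
\widehat y_j=(\widehat A_0\bar w)_j\,H(\zeta^j),
\]
where $H$ is the polynomial of degree less than $d_2$ whose coefficients are the taps. The rows of $\widehat A_0$ with $1\le j<n/2$ are independent standard complex Gaussian vectors. Given $\gamma>0$, put $k=\lfloor\gamma n\rfloor$ and form an instance of \eqref{eq:model} over $\CC$ as follows.
\begin{enumerate}
\item Let $\cJ=\{1\le j<n/2\mid\widehat y_j\ne0\}$. Let $(\tau_j)_{j\in\cJ}$ be the diagonal of the orthogonal projector onto $\{(R(\zeta^j)/\widehat y_j)_{j\in\cJ}\mid\deg R<3k\}$.
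\item Keep the frequencies $\cK=\{j\in\cJ\mid\tau_j\le18\gamma\}$. Let $m=|\cK|$, and let $A$ consist of the corresponding rows of $\widehat A_0$.
\item Let the columns of $B$ be a basis of $\{(R(\zeta^j)/\widehat y_j)_{j\in\cK}\mid\deg R<d_2\}$ with $B^*B=mI$. Set every $y_j$ equal to $(1+\mathrm i)/2$.
\end{enumerate}
In words, we divide each equation by its right-hand side, discard the equations of large leverage, and orthonormalize. The set $\cK$ and the matrix $B$ are computed from $\widehat y$ alone. The new unknown $\bar x$ is defined by $(B\bar x)_j=y_jH(\zeta^j)/\widehat y_j$, so it is related to the filter by a known invertible linear map.

\begin{theorem}[Every filter]\label{thm:conv}
There are numerical constants $\gamma,\lambda,C>0$ with the following property. Fix any nonzero message and any nonzero filter, and let $n\ge(d_1+d_2)/\gamma$. With probability at least $1-Cn^{-1/2}$, the instance above satisfies Assumption~\ref{ass:A} with $\Gamma,\mu\le C$ and $\kappa\le Cn$, and the conclusions of Theorem~\ref{thm:exact} hold. In particular, every nonzero critical point of $F$ yields the message and the filter, up to scaling.
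\end{theorem}

\section{Subgradient method}\label{sec:algorithm}

Let $s(z)$ collect the signs of the real and imaginary parts of $Aw\odot Bx-y$, with $\operatorname{sign}0=0$. We consider the iteration
\begin{equation}\label{eq:method}
z_{t+1}=z_t-\eta\,\sigma(z_t)\big(g_t+\lambda\,\sigma(z_t)z_t\big),\qquad g_t=\nabla q_{s(z_t)}(z_t)\in\partial f_S(z_t).
\end{equation}
In the setting of Theorem~\ref{thm:exact} we take $\sigma=f_S$. This is a subgradient method on $F$ whose step is proportional to the loss, as in Polyak's rule. In the setting of Theorem~\ref{thm:robust} we take $\sigma\equiv1$, which gives the constant-step subgradient method on $\Frob$.

Let $y_{\min}$ be the minimum of $1$ and the absolute values of the coordinates of $y$, regarded as a vector in $\RR^m$ or $\RR^{2m}$ according to the field.

\begin{theorem}\label{thm:algorithm}
There is a numerical constant $C_1$ such that the following holds on the high-probability event of Theorem~\ref{thm:exact} or Theorem~\ref{thm:robust}. Assume $y_{\min}>0$, and let
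\[
Q\ge\max\{C,1/\lambda,\kappa\},\qquad 0<\eta\le Q^{-C_1},\qquad\rho\in(0,1).
\]
Draw $z_0$ with independent real coordinates whose densities are bounded by $M$. With probability at least $1-\rho-\PP(\|z_0\|>Q)$ over $z_0$, there is an index
\[
t_0\le\eta^{-11}\big(\log^2(2m/y_{\min})+\log(1+M/\rho)\big)
\]
with $\dist(z_{t_0},\cS)\le Q^{-8}$. In the setting of Theorem~\ref{thm:exact}, the iterates then converge to a point of $\cS$, and
\[
\dist^2(z_{t+1},\cS)\le(1-\eta Q^{-15})\dist^2(z_t,\cS)\qquad\text{for all }t\ge t_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:algorithm}. Taking $z_0$ Gaussian and letting $\rho\to0$ shows that the conclusions hold, with some finite $t_0$, for Lebesgue-almost every $z_0$ in the ball of radius $Q$.

For the Gaussian design with exact data, $\lambda$ and $\kappa$ are constants, and $y_{\min}\ge m^{-4}$ with probability $1-O(1/m)$. Draw $z_0$ as an isotropic Gaussian vector with $\EE\|z_0\|^2=\nu^2$, for any fixed $\nu>0$. Then $Q$ and $\eta$ can be taken constant, and $O(\log^2m+\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$ whenever $m\ge C(d_1+d_2)$. In the setting of Theorem~\ref{thm:conv}, we have $y_{\min}=1/2$ and may take $Q=Cn$. The number of iterations is then polynomial in $n$ and linear in $\log(1/\varepsilon)$, with a bound that does not depend on the filter.

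\section{Conclusions}\label{sec:conclusions}

With weight decay, the $\ell_1$ formulation of blind deconvolution has only one spurious critical point, and a subgradient method needs no initialization procedure. This holds at the optimal sample size, both for the Gaussian design and for convolutions with arbitrary short filters.

Our arguments need $\lambda\gtrsim\sqrt{d/m}$, so they do not cover the unregularized Polyak method used in the experiments of \cite{Diaz}. The guarantees hold for each fixed signal and in exact arithmetic. The outliers may depend on $A$ only through $A\bar w$. Finally, the exponents in Theorem~\ref{thm:algorithm} are large, and we have not tried to optimize them. Finding the true dependence on $\kappa$ would be valuable for the Fourier design.

\appendix

\section{Proof of Proposition~\ref{prop:conc}}\label{app:concentration}

We use two standard facts. First, suppose that a family of sets is defined by one Boolean formula in a bounded number of polynomial inequalities of bounded degree, with $n$ real parameters. Then its VC dimension is $O(n)$ \cite{GJ}. Second, let a class of functions have envelope $U$ and subgraphs of VC dimension at most $V$, where $V\ge1$. For any probability measure and any $a\in(0,1)$, it is covered by $(C/a)^{CV}$ balls of radius $a\|U\|_{L^2}$ in $L^2$ \cite[Theorem~2.6.7]{VW}. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

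\begin{lemma}\label{lem:vc}
Let $\mathcal H$ be such a class, let $Y_1,\dots,Y_m$ be independent, and set $\Sigma^2=\sum_i\|U(Y_i)\|_{\psi_2}^2$. For $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
S:=\sup_{\varphi\in\mathcal H}\Big|\sum_i\big(\varphi(Y_i)-\EE\varphi(Y_i)\big)\Big|\le C\Sigma(\sqrt V+t).
\]
\end{lemma}

\begin{proof}
Symmetrization and Dudley's entropy integral, applied to the empirical measure, give $\EE S\le C\sqrt V\,\EE(\sum_iU(Y_i)^2)^{1/2}\le C\Sigma\sqrt V$. The $i$th increment of the Doob martingale of $S$ is at most $U(Y_i)+\EE U(Y_i)$ in absolute value. Conditionally on the past, it is therefore centered and sub-Gaussian with norm at most $C\|U(Y_i)\|_{\psi_2}$. Hence $\EE e^{a(S-\EE S)}\le e^{Ca^2\Sigma^2}$ for all real $a$, and the claim follows.
\end{proof}

Let $D=c_0\epsilon^2m$, where $c_0$ is a small constant. The hypothesis on $m$ lets us assume $D\ge d$. The usual bound on the norm of a Gaussian matrix gives $\|A\|\le\|\alpha\|+\|A(I-\bar w\bar w^*)\|\le C\sqrt m$ with probability at least $1-e^{-D}$. We prove the other two claims with the same probability.

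\paragraph{Proof of \eqref{eq:conc}.} Consider the real linear space $W=\{\alpha\odot Bx'-ay\mid x'\in\FF^{d_2},\ a\in\RR\}$. For $e\in W$ and $\bar w^*u=0$, put
\[
X_e(u,x)=\ell(e+Au\odot Bx)-\EE\,\ell(e+Au\odot Bx).
\]
By \eqref{eq:split} and homogeneity, it suffices to prove $\sup_{e\in W}|X_e(u,x)|\le\epsilon$ for all unit vectors $u,x$.

Fix two pairs $(u,x)$ and $(u',x')$, and write $\xi=Au\odot Bx$ and $\xi'=Au'\odot Bx'$. The summands $|e_i+\xi_i|_1-|e_i+\xi_i'|_1$ are functions of $Y_i=(\xi_i,\xi'_i,\alpha_ib_i,y_i)$, indexed by the parameters $(x',a)$ of $e$. Their subgraphs have VC dimension $O(d)$. They have the envelope $|\xi_i-\xi_i'|_1$, where $\xi_i-\xi_i'$ is centered Gaussian and
\[
\sum_i\EE|\xi_i-\xi'_i|^2\le\|B\|^2\,\|ux^\top-u'x'^\top\|_F^2 .
\]
By Lemma~\ref{lem:vc}, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:increment}
\sup_{e\in W}|X_e(u,x)-X_e(u',x')|\le C\,\|ux^\top-u'x'^\top\|_F\,\frac{\sqrt d+t}{\sqrt m}.
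\end{equation}
For $j\ge1$, take a $2^{-j}$-net of the product of the two unit spheres with at most $e^{Cdj}$ points. At level $j=0$ take the single pair $(0,0)$, where $X_e$ vanishes. Apply \eqref{eq:increment} with $t^2=C'Dj$ to all pairs of points from levels $j-1$ and $j$. For large $C'$, the total failure probability is at most $e^{-D}$. The function $X_e$ is continuous in $(u,x)$, uniformly in $e$. Summing along successive nearest points therefore gives
\[
\sup_{e\in W}|X_e(u,x)|\le C\sum_{j\ge1}2^{-j}\sqrt{Dj/m}\le C\sqrt{c_0}\,\epsilon\le\epsilon .
\]

\paragraph{Proof of \eqref{eq:smallball}.} Both sides are invariant under $(w,x)\mapsto(aw,x/a)$, so assume $\|w\|=1$ and $\theta>0$. Let $R=2\Gamma+4$ and $r=\theta/(4R)$. Call $i\in\cI$ \emph{fitted} if $|(Aw)_i(Bx)_i-y_i|<r|y_i|$. This requires $(Bx)_i\ne0$, and then it means
\[
|p\alpha_i+\theta Z_i-a_i|<r|a_i|,\qquad a_i=y_i/(Bx)_i,
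\]
where $Z_i=(Au)_i/\theta$ is standard Gaussian. If $|a_i|\le R$, this places $Z_i$ in a fixed ball of radius $1/4$. If $|a_i|>R$, it forces $|p\alpha_i+\theta Z_i|>R/2$, and so $|Z_i|>2$. In both cases the probability is at most $1/4$.

Apply Lemma~\ref{lem:vc} to the functions $|y_i|\mathbf 1\{i\text{ is fitted}\}$, indexed by $(w,x,r)$. Their subgraphs have VC dimension $O(d)$, and $\sum_{i\in\cI}|y_i|^2\le\Gamma^4\mu^2m$. With probability at least $1-e^{-D}$, for all $(w,x)$ as above,
\[
\frac1m\sum_{i\in\cI\text{ not fitted}}|y_i|\ge\frac3{4\Gamma}-C\mu\sqrt{D/m}\ge\frac1{2\Gamma}.
\]
The last step uses $\epsilon\mu\le1$ and the smallness of $c_0$. Hence $f_S(w,x)\ge r/(2\Gamma)=c\theta$. \qed

\section{Proofs for Section~\ref{sec:designs}}\label{app:designs}

\subsection{Proof of Proposition~\ref{prop:designs}}

Write $\|\xi\|_{\rm av}=\frac1m\sum_i|\xi_i|$. Set $\chi_i=-1$ on marked indices and $\chi_i=1$ elsewhere. By the triangle inequality,
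\begin{equation}\label{eq:margin}
\phi(\bar x+h)-\phi(\bar x)\ge\cM(h):=\frac1m\sum_i\chi_i|\alpha_i(Bh)_i|_1 .
\end{equation}

\emph{Item 2.} We have $\|\beta\|=\mu_1\sqrt m\,\|\beta\|_{\rm av}$. By Hoeffding's inequality and Gaussian concentration, with probability at least $1-Ce^{-cm/\mu_1^2}$,
\[
\frac1m\sum_i|\beta_i|\,\mathbf 1\{\tfrac12\le|\alpha_i|\le2,\ \chi_i=1\}\ge c\|\beta\|_{\rm av},\qquad
E(\bar x)\le C\|\beta\|_{\rm av},\qquad\|\alpha\|\le2\sqrt m .
\]
So the normalization $E(\bar x)=1$ gives $c\le\|\beta\|_{\rm av}\le C$ and $\|\bar x\|\le C\mu_1$. Almost surely no $\alpha_i$ vanishes, so $E$ is a norm and $\kappa$ is finite. This proves Assumption~\ref{ass:A}.

\emph{Item 1.} With probability at least $1-Ce^{-cm}$, we have $\|B\|\le C\sqrt m$ and $c\le\mu_1\le C$. Conditionally on $B$, the preceding argument gives Assumption~\ref{ass:A} with $\Gamma,\mu\le C$. On this event, $E$ and $\cM$ are $C$-Lipschitz. For a fixed unit vector $h$, the quantity $\cM(h)$ is an average of independent subexponential variables whose mean is a positive numerical multiple of $1-2\pout$. Bernstein's inequality and a net of $e^{Cd_2}$ points give $\cM(h)\ge c\|h\|$ for all $h$, with probability at least $1-Ce^{-cm}$. Since $\cM(h)\le E(h)\le C\|h\|$, we obtain $\kappa\le C$ and, by \eqref{eq:margin}, Assumption~\ref{ass:B}.

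\emph{Item 3.} We use an argument from the theory of $\ell_1$ subspace embeddings; see \cite{CP}. Let $\Pi=BB^*/m$ and $q=\log m$. Symmetrize, and apply the contraction principle \cite[Theorem~4.12]{LT} to the real and imaginary parts separately. As the $\alpha_i$ are symmetric, we obtain
\[
\Big\|\sup_{\|Bh\|_{\rm av}\le1}|\cM(h)-\EE\cM(h)|\Big\|_{L^q}
\le C\Big\|\sup_{\|Bh\|_{\rm av}\le1}\frac{|\alpha^\top\Pi Bh|}m\Big\|_{L^q}
\le C\Big\|\max_i|(\Pi^\top\alpha)_i|\Big\|_{L^q}.
\]
Here the expectation is over $\alpha$ and the marks. The variable $(\Pi^\top\alpha)_i$ is Gaussian with variance $\|b_i\|^2/m$. So the right side is at most $C\max_i\|b_i\|\sqrt{(\log m)/m}$, which is as small a constant as we wish. The same bound holds for $E$ in place of $\cM$. Also, $\EE E(h)=c_\FF\|Bh\|_{\rm av}$ and $\EE\cM(h)=(1-2\pout)c_\FF\|Bh\|_{\rm av}$, where $c_\FF=\EE|\alpha_1|_1$. By Markov's inequality, outside an event of probability $2/m$,
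\[
c\|Bh\|_{\rm av}\le\cM(h)\le E(h)\le C\|Bh\|_{\rm av}\qquad\text{for all }h .
\]
It remains to note that $|\dotp{\bar x,h}|=|\dotp{\beta,Bh}|/m\le\mu_\infty\|\bar x\|\|Bh\|_{\rm av}$ and $\|h\|^2=\|Bh\|^2/m\le\max_i\|b_i\|\,\|h\|\,\|Bh\|_{\rm av}$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Assume $\gamma\le1/36$. Until $\gamma$ is fixed at the end, all constants are numerical and independent of $\gamma$. Write $\alpha_j=(\widehat A_0\bar w)_j$ and $X_j=1/|\alpha_j|$. Since $|\alpha_j|^2$ is exponentially distributed, $\EE X_j^{3/2}<\infty$.

Almost surely, $\cJ$ is the deterministic set of $1\le j<n/2$ with $H(\zeta^j)\ne0$. Thus $|\cJ|\ge n/2-d_2\ge n/3$. Since $\sum_j\tau_j\le3k$, at most $n/6$ frequencies are discarded, and $m\ge n/6$. Also $k\ge\max\{d,\gamma n/2\}$. In the new instance, $\beta_j=y_j/\alpha_j$ and $\ell(y)=1$, so
\[
\|\bar x\|^2=\frac1{2m}\sum_{j\in\cK}X_j^2 .
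\]
The variables $X_j^2$ have infinite mean. We show that the selection of $\cK$ controls their sum.

Consider the Fej\'er weights $\pi_l=|\frac1k\sum_{a=0}^{k-1}\zeta^{al}|^2$. We have $\pi_0=1$ and, by Parseval's identity, $\sum_{|l|<n/2}\pi_l\le n/k\le2/\gamma$. Fix $j\in\cK$. The polynomial
\[
R(t)=H(t)\Big(\frac1k\sum_{a=0}^{k-1}(t\zeta^{-j})^a\Big)^2
\]
has degree less than $3k$, and $|R(\zeta^l)/\widehat y_l|=\pi_{l-j}X_l$ for $l\in\cJ$. Note that the filter has cancelled. Any vector $v$ in the range of the projector satisfies $|v_j|^2\le\tau_j\|v\|^2$. Hence $X_j^2\le18\gamma\sum_{l\in\cJ}\pi_{l-j}^2X_l^2$. Moving the term $l=j$ to the left and taking square roots gives $X_j\le6\sqrt\gamma\sum_{l\in\cJ\setminus\{j\}}\pi_{l-j}X_l$. Therefore
\begin{equation}\label{eq:fejer}
\sum_{j\in\cK}X_j^2\le6\sqrt\gamma\sum_{0<|l|<n/2}\pi_lS_l,\qquad S_l=\sum_{j:\ j,\,j+l\in\cJ}X_jX_{j+l}.
\end{equation}

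For fixed $l\neq0$, the pairs $\{j,j+l\}$ are the edges of disjoint paths. So $S_l$ splits into two sums of independent variables with bounded moments of order $3/2$, and $\EE S_l\le Cn$. The von Bahr--Esseen inequality \cite{BE} states that $\EE|\sum_iY_i|^{3/2}\le2\sum_i\EE|Y_i|^{3/2}$ for independent centered $Y_i$. It gives $\|S_l-\EE S_l\|_{L^{3/2}}\le Cn^{2/3}$. By the inequalities of Minkowski and Markov, the right side of \eqref{eq:fejer} is at most $Cn/\sqrt\gamma$ with probability at least $1-Cn^{-1/2}$. In the same way, $\sum_{j\in\cJ}X_j\le Cn$ and $\sum_{j\in\cJ}|\alpha_j|^2\le n$ with probability at least $1-Cn^{-1/2}$.

On these events, $\ell(\beta)\le C$ and $\|\alpha\|^2\le6m$. In particular, $|\alpha_j|\le4$ for at least half of the indices in $\cK$. Moreover, $E(h)\ge\|h\|/(\sqrt m\max_{j\in\cK}X_j)$. So Assumption~\ref{ass:A} holds with a numerical $\Gamma$, with $\mu=C\gamma^{-1/4}$, and with $\kappa\le C\mu n$.

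The set $\cK$, the matrix $B$ and the vector $\bar x$ are functions of $(\alpha_j)$, which is independent of $\widehat A_0(I-\bar w\bar w^*)$ on the rows used. We may therefore apply Theorem~\ref{thm:exact} conditionally, with $\lambda=c/\mu$. Condition \eqref{eq:lambda} becomes $m\ge Cd/\sqrt\gamma$. Since $m\ge d/(6\gamma)$, it holds once $\gamma$ is a small enough numerical constant. \qed

\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Write $f=f_S$, and call the two settings \emph{exact} and \emph{robust}. We take $Q$ large compared with every constant $C$ and $1/c$ below, and we set
\[
R=Q^2,\qquad N=Q^{40},\qquad\Omega=\{z\mid\|z\|\le R,\ \dist(z,\cS)>Q^{-8}\}.
\]
We assume $\eta\le N^{-8}$ and $\|z_0\|\le Q$. Since $\|A\|,\|B\|\le C\sqrt m$, every $q_s$ satisfies $\|\nabla^2q_s\|\le C$ and $\|\nabla q_s(z)\|\le C\|z\|$.

\paragraph{Step 1: local convergence in the exact setting.} We first show that
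\begin{equation}\label{eq:errorbound}
\dist(z,\cS)\le Kf(z)\quad\text{whenever }\|z\|\le2R,\qquad\text{where }K=CQ^7 .
\end{equation}
Since $\dist(z,\cS)\le CR$, we may assume that $f(z)$ is below a small constant. Then $\theta\le Cf(z)\le1/2$ by \eqref{eq:smallball}. Also $CP\ge f(0)-f(z)\ge1/2$, so $|p|\ge c/R$. By \eqref{eq:conc}, $E(h)\le f(z)+\epsilon\theta P\le CR^2f(z)$. The distance from $z$ to $(p\bar w,\bar x/p)$ is at most $\theta\|w\|+\kappa E(h)/|p|\le C\kappa R^3f(z)$. This proves \eqref{eq:errorbound}.

Now suppose that $\|z_t\|\le2R$ and $\Delta_t:=\dist(z_t,\cS)\le Q^{-8}$. Let $z^\circ$ be a nearest point of the closed set $\cS$, and write $f_t=f(z_t)$. As $q_s(z^\circ)=0$ for all $s$, we have $|f_t-\dotp{g_t,z_t-z^\circ}|\le C\Delta_t^2$. Thus $f_t\le CR\Delta_t\le1$ and $\|g_t+\lambda f_tz_t\|\le CR$. By \eqref{eq:errorbound},
\[
\dotp{g_t+\lambda f_tz_t,\,z_t-z^\circ}\ge f_t(1-CK\Delta_t-2R\Delta_t)\ge f_t/2 .
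\]
Expanding the square in \eqref{eq:method} gives
\[
\Delta_{t+1}^2\le\Delta_t^2-\eta f_t^2+C\eta^2R^2f_t^2\le\Delta_t^2-\tfrac12\eta f_t^2\le(1-\eta Q^{-15})\Delta_t^2 .
\]
It also follows that $\Delta_t-\Delta_{t+1}\ge\eta f_t/(4K)$, and so $\|z_{t+1}-z_t\|\le CRK(\Delta_t-\Delta_{t+1})$. Suppose that $\|z_{t_0}\|\le R$ and $\Delta_{t_0}\le Q^{-8}$. By induction, the rest of the trajectory has length at most $CRKQ^{-8}\le R$, stays in the ball of radius $2R$, and converges to a point of $\cS$ at the stated rate.

\paragraph{Step 2: a Lyapunov function.} Define
\[
G(z)=\log\max\{f(z),Q^{-16}\}+\tfrac\lambda2\|z\|^2\quad\text{(exact)},\qquad
G(z)=\Frob(z)-\Frob(0)\quad\text{(robust)}.
\]
In both settings $G(0)=0$. Using \eqref{eq:coercive} in the robust one, we have for all $z,z'$
\begin{equation}\label{eq:G1}
\tfrac\lambda4\|z\|^2-16\log Q\le G(z)\le C\|z\|^2,\qquad
|G(z)-G(z')|\le N\max\{\|z\|,\|z'\|\}\|z-z'\| .
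\end{equation}
In the exact setting, \eqref{eq:errorbound} gives $f\ge2Q^{-16}$ within distance $Q^{-8}/2$ of $\Omega$, so $G=\log F$ there.

Let $z\in\Omega$ and $g=\nabla q_{s(z)}(z)$. The update \eqref{eq:method} is $z^+=z-\tau\xi$, where $\xi=g/\sigma(z)+\lambda z$ and $\tau=\eta\sigma(z)^2$. We have $\|\xi\|\le N\|z\|$ and $\eta/N\le\tau\le\eta N$. We claim that whenever $\|z'-z\|\le\|z\|/N$,
\begin{equation}\label{eq:G2}
\dist(0,\partial G(z'))\ge\|z'\|/N,\qquad G(z')\ge G(z)+\dotp{\xi,z'-z}-N\|z'-z\|^2 .
\end{equation}
The first inequality follows from Theorem~\ref{thm:exact} or~\ref{thm:robust}. The second follows from $f(z')\ge f(z)+\dotp{g,z'-z}-C\|z'-z\|^2$. In the exact setting we also use $\log(1+a)\ge a-a^2$ for $a=f(z')/f(z)-1$, which satisfies $|a|\le CQ^{18}\|z'-z\|\le1/2$.

Following \cite{DD}, consider the Moreau envelope
\[
\Phi(z)=\min_{z'}\ \big\{G(z')+4N^2\|z'-z\|^2\big\}.
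\]
For any $z$, let $\widehat z$ be a minimizer and $r=\|\widehat z-z\|$. By \eqref{eq:G1}, $4N^2r^2\le G(z)-G(\widehat z)\le N(\|z\|+r)r$, so $r\le\|z\|/N$. Since $G(\widehat z)\le\Phi(z)\le G(z)$, we obtain
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le4N\|z\|^2,\qquad\tfrac\lambda{16}\|z\|^2-16\log Q\le\Phi(z)\le C\|z\|^2 .
\end{equation}
Now let $z\in\Omega$. Optimality gives $8N^2(z-\widehat z)\in\partial G(\widehat z)$. The two parts of \eqref{eq:G2} then yield
\[
8N^2r\ge\frac{\|z\|}{2N},\qquad\dotp{\xi,z-\widehat z}\ge G(z)-G(\widehat z)-Nr^2\ge2N^2r^2 .
\]
Using $\widehat z$ as a candidate in the definition of $\Phi(z^+)$, we conclude that
\begin{equation}\label{eq:descent}
\Phi(z^+)-\Phi(z)\le-16\tau N^4r^2+4\tau^2N^4\|z\|^2\le-\frac{\tau\|z\|^2}{32N^2}\le-\eta^2\|z\|^2 .
\end{equation}
If $z_0,\dots,z_t\in\Omega$, then $\Phi(z_{t+1})\le\Phi(z_0)\le CQ^2$, and \eqref{eq:Phi} gives $\|z_{t+1}\|^2\le CQ^3\le R^2$. So the first iterate outside $\Omega$ has norm at most $R$ and lies within $Q^{-8}$ of $\cS$. In view of Step~1, it remains to bound the probability that $z_0,\dots,z_T$ all lie in $\Omega$.

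\paragraph{Step 3: a long stay in $\Omega$ forces a small unstable coordinate.} Suppose that $z_0,\dots,z_T\in\Omega$, and write $\Phi_t=\Phi(z_t)$. By \eqref{eq:Phi} and \eqref{eq:descent}, $|\Phi_t|\le N$ and $\Phi_{t+1}\le\Phi_t-\eta^3|\Phi_t|$. The sequence decays geometrically while it is nonnegative, and its absolute value grows geometrically once it is negative. Hence
\[
|\Phi_t|\le N(1+\eta^3)^{-\min\{t,T-t\}},\qquad\|z_t\|^2\le\eta^{-2}\big(|\Phi_t|+|\Phi_{t+1}|\big).
\]
So there is an integer $T_1\le\eta^{-4}\log(2m/y_{\min})$, independent of $z_0$ and $T$, such that $\|z_t\|^2\le y_{\min}/(Qm)$ for $T_1\le t\le T-T_1$. At such points, $|(Aw)_i(Bx)_i|\le Cm\|z\|^2<y_{\min}$ for all $i$. Therefore $s(z_t)=s(0)$ and $g_t=-Lz_t$, where $L=-\nabla^2q_{s(0)}$ is a fixed symmetric operator. Also $1/2\le\sigma(z_t)\le2$.

Let $\bar z\in\cS$ have components of equal norm. In both settings,
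\[
\tfrac12\dotp{\bar z,L\bar z}=q_{s(0)}(0)-q_{s(0)}(\bar z)\ge f(0)-f(\bar z)\ge1/\Gamma .
\]
Thus the top eigenvalue $\lambda_1$ of $L$ is at least $1/(\Gamma\mu)\ge10\lambda$. Let $v$ be a corresponding unit eigenvector. Each step in the above range multiplies $\dotp{v,z_t}$ by $1+\eta\sigma(z_t)(\lambda_1-\lambda\sigma(z_t))\ge1+\eta^2$. For $T\ge2T_1$, it follows that
\begin{equation}\label{eq:thin}
|\dotp{v,z_{T_1}}|\le\delta_T:=(1+\eta^2)^{-(T-2T_1)} .
\end{equation}

\paragraph{Step 4: anticoncentration.} The update map is discontinuous, so we argue piece by piece. Where $s(z)=s$, it agrees with a polynomial map $\Psi_s$ of degree at most five. On the ball of radius $R$, we have $\|\nabla\Psi_s-I\|\le C\eta R^4\le1/2$. For a sequence $\mathbf s=(s_0,\dots,s_{T_1-1})$, put
\[
\varphi_{\mathbf s}=\dotp{v,\Psi_{s_{T_1-1}}\circ\dots\circ\Psi_{s_0}} .
\]
Let $n\le2d$ be the real dimension of the space. Suppose that $z_0,\dots,z_T\in\Omega$, and let $\mathbf s$ be the sequence of signs generated by $z_0$. The chain rule gives $\|\nabla\varphi_{\mathbf s}(z_0)\|\ge2^{-T_1}$. Together with \eqref{eq:thin}, this shows that for some coordinate $j$,
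\begin{equation}\label{eq:badj}
|\varphi_{\mathbf s}(z_0)|\le\delta_T\qquad\text{and}\qquad|\partial_j\varphi_{\mathbf s}(z_0)|\ge2^{-T_1}/\sqrt n .
\end{equation}

Fix $j$ and all the other coordinates of $z_0$, so that $z_0$ runs over a line. On an interval where $s(z_0),\dots,s(z_{t-1})$ are constant, $z_t$ is a polynomial of degree at most $5^t$. The residual at $z_t$ has at most $2m$ real coordinates, each of degree at most $2\cdot5^t$. Those that are not identically zero have at most $4m5^t$ roots in total. By induction, after removing finitely many points, the line splits into at most $(m5^{T_1})^{T_1}$ intervals on which $\mathbf s$ is constant. Each of these splits into at most $5^{T_1}$ intervals on which $\varphi_{\mathbf s}$ is monotone. On such an interval, the set where \eqref{eq:badj} holds has length at most $2\delta_T2^{T_1}\sqrt n$.

The $j$th coordinate of $z_0$ is independent of the others and has density at most $M$. Integrating over the other coordinates and summing over $j$ gives
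\[
\PP\big(\|z_0\|\le Q\text{ and }z_0,\dots,z_T\in\Omega\big)\le M\delta_T\exp\big(CT_1(T_1+\log m)\big).
\]
The right side is at most $\rho$ as soon as
\[
T\ge2T_1+2\eta^{-2}\big(CT_1(T_1+\log m)+\log(1+M/\rho)\big).
\]
By the bound on $T_1$, there is such an integer $T\le\eta^{-11}\big(\log^2(2m/y_{\min})+\log(1+M/\rho)\big)$. \qed

\end{document}
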